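# A Short Proof that Post-Hoc Bias Scoring is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the most accurate binary classifier subject to finitely many group fairness constraints, such as Demographic Parity or Equalized Odds. Chen, Klochkov and Liu showed that it is obtained by flipping the Bayes classifier wherever a linear combination of *bias scores* exceeds one. We give a short proof of their theorem from first principles. The weights come from a penalized least absolute deviations fit, and the prediction is flipped where the residual is negative. A single inequality shows that this rule is both fair and optimal. The proof needs no duality theorem, subgradient calculus or complementary slackness, and it also covers exact fairness.

## 1 Introduction

Group fairness constraints ask a classifier to have similar positive rates on specified groups, and it is natural to ask which classifier meets them at the least cost in accuracy. Menon & Williamson (2018) addressed this for Demographic Parity and Equality of Opportunity. Chen et al. (2024, Theorem 1) treated any finite family of such constraints, including Equalized Odds. They showed that it suffices to modify the unconstrained Bayes classifier by a linear rule, with one score per constraint.

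Their proof goes through an infinite-dimensional linear program. It bounds the dual solutions, discretizes both programs, applies finite-dimensional strong duality, and passes to the limit. Other treatments either quote a duality theorem or analyze the optimality conditions of a Lagrangian dual. We compare with these in Section 3.

We make two simplifications. First, we measure each classifier relative to a fair coin toss. Accuracy and disparities then have no constant terms, and the weights minimize a sum of two norms, so their existence is immediate. Second, we compare the minimizer with its weighted average with an arbitrary vector $u$. This gives one inequality, which yields optimality at $u=0$ and fairness as $u\to\infty$. The only tools are the triangle inequality, dominated convergence, and the existence of a minimum of a continuous function on a closed ball in $\mathbb R^K$.

### 1.1 Preliminaries

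Let $X$ be the input, $Y\in\{0,1\}$ the target, and $A_1,\dots,A_K$ the sensitive attributes. For each $k$, fix two groups $\{A_k=a_k\}$ and $\{A_k=b_k\}$ of positive probability. A classifier $\check Y\in\{0,1\}$ may be randomized but sees only $X$: given $X$, it is independent of $(Y,A_1,\dots,A_K)$. Its accuracy and disparities are

$$
Acc(\check Y)=\Pr(\check Y=Y),\qquad
C_k(\check Y)=\Pr(\check Y=1\mid A_k=a_k)-\Pr(\check Y=1\mid A_k=b_k).
$$

For a tolerance $\delta$, the problem is

$$
\max\ Acc(\check Y)\qquad\text{s.t.}\qquad \max_{k\le K}|C_k(\check Y)|\le\delta. \tag{1}
$$

**Example 1 (Standard criteria).** Let $A$ be a binary attribute. Demographic Parity (DP) compares $\{A=0\}$ with $\{A=1\}$. Equality of Opportunity (EOp) compares $\{A=0,Y=1\}$ with $\{A=1,Y=1\}$, so that $A_1=(A,Y)$. Equalized Odds (EO) adds the same comparison for $Y=0$. Further attributes add further pairs of groups.

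## 2 Bayes optimal fair classifier as the sign of a residual

We keep the notation of Chen et al. (2024). Let $\hat Y=\mathbf 1\{p(Y=1|X)>1/2\}$ be the Bayes classifier. Any classifier is described by its *modification rule* $\kappa(X)=\Pr(\check Y\ne\hat Y\mid X)$, and every measurable $\kappa$ with values in $[0,1]$ arises in this way. Put

$$
\eta(X)=|2p(Y=1|X)-1|,\qquad
f_k(X)=(2\hat Y-1)\left[\frac{p(A_k=a_k|X)}{\Pr(A_k=a_k)}-\frac{p(A_k=b_k|X)}{\Pr(A_k=b_k)}\right].
$$

These functions are bounded, so the square-integrability assumed in the original theorem is automatic. The *bias scores* are $s_k=f_k/\eta$. We write $f=(f_1,\dots,f_K)$ and $s=(s_1,\dots,s_K)$.

The original theorem assumes that the scores have a joint continuous distribution. As in its proof (condition C of Lemma 1 there), we use only the consequence that the hyperplanes $\{u^\top s=1\}$ carry no mass:

$$
\Pr\big(u^\top f(X)=\eta(X)\big)=0\qquad\text{for every }u\in\mathbb R^K. \tag{2}
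$$

To find the weights, we regress $\eta$ on $f$ with absolute loss and an $\ell_1$ penalty:

$$
L(u)=\mathbb E\,|\eta-u^\top f|+2\delta\|u\|_1 .
$$

**Theorem 1.** *Let $\delta>0$ and assume (2), which holds in particular when the scores have a joint continuous distribution. Then $L$ has a minimizer, and for any minimizer $z$, problem (1) is solved by the modification rule*

$$
\kappa^*(X)=\mathbf 1\Big\{\sum_k z_ks_k(X)>1\Big\}. \tag{3}
$$

*The optimal accuracy is $(1+L(z))/2$.*

Where $\eta=0$, the inequality in (3) is read as $z^\top f>\eta$. The complete proof is in Appendix A. Appendix B shows that (2) cannot be replaced by continuity of the distribution function of $s$.

**Demographic Parity and Equality of Opportunity.** Here $K=1$ and $z$ is a weighted median. The values $\eta/f$ carry weight $|f|\,d\Pr$, and the point $0$ carries an additional weight $2\delta$. Raising the tolerance pulls the median toward $0$, where nothing is flipped.

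**Equalized Odds.** Here the regression has two features. Its coefficients give the line $z_1s_1+z_2s_2=1$ that separates the flipped predictions from the others.

**Remark 2.1 (Exact fairness).** The proof uses $\delta>0$ only to find a minimizer. For $\delta=0$, minimizing $L$ means finding a point nearest to $\eta$ in the finite-dimensional subspace $\operatorname{span}(f_1,\dots,f_K)$ of $L^1$. Such a point exists, so the theorem also holds for $\delta=0$.

**Remark 2.2 (Size of the weights).** We have $2\delta\|z\|_1\le L(z)\le L(0)\le1$. The sensitivity analysis of Chen et al. (2024, Theorem 2, condition 5) assumes a bound $R$ on the $\ell_1$ norm of the weights at tolerance $\delta/2$. For the weights above, $R=1/\delta$ always works. Hou & Zhang (2024, Remark 2) give a similar bound for one constraint.

## 3 Related literature

Problem (1) is of generalized Neyman–Pearson type, and the existence of multipliers in such problems goes back to Dantzig & Wald (1951). Several treatments of fair classification import this step. Celis et al. (2019) and Xian & Zhao (2024) appeal to linear programming duality, and Hou & Zhang (2024) to a Lagrange duality theorem in vector spaces.

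The closest proofs, and the simplest earlier ones we know, minimize the dual function directly. Chzhen et al. (2019) do this for exact EOp, and Denis et al. (2021) for approximate DP. Zhang et al. (2026) follow a similar plan for general constraints, and also allow several classes and ties, which we do not treat. In our setting the dual function is

$$
H(u)=\mathbb E\big[\big((2\hat Y-1)(\eta-u^\top f)\big)_+\big]+\delta\|u\|_1 .
$$

Since $L=2H-\mathbb E[2Y-1]$, our weights are the known dual weights. Our contribution is the shorter proof that they exist and work. The table compares it with the direct dual method, specialized to Theorem 1.

| Task | Direct dual method | Appendix A |
|---|---|---|
| Upper bound | Form a Lagrangian with $2K$ multipliers and optimize out the classifier | One line, (5) |
| Weights exist | Prove a lower bound that makes the dual coercive | $L(u)\ge2\delta\lVert u\rVert_1$ by definition |
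| Use of minimality | Compute the subdifferential of an expectation, then apply a constrained or nonsmooth first-order condition | Triangle inequality and one limit, giving (6) |
| Fairness | Read it off the normal cone or the $\ell_1$ subdifferential | Let $u\to\infty$ in (6) |
| Optimality | Derive complementary slackness, separating zero and nonzero multipliers | Put $u=0$ in (6) |

The ingredients are classical. The role of the sign of the residual, and the limit in Step 2, come from orthogonality in normed spaces and best $L^1$ approximation (James, 1947; Kripke & Rivlin, 1965). Moving a dual minimizer toward an arbitrary competitor is a standard device, used for Neyman–Pearson problems by Cvitanić & Karatzas (2001). The objective $L$ is a population version of the LAD-lasso (Wang et al., 2007). No result from these papers is assumed in the proof.

## 4 Conclusion

The optimal fair classifier flips the Bayes prediction where the residual of a penalized $L^1$ regression is negative. In this form, its fairness and its optimality follow from the same elementary inequality. This proves the theorem of Chen et al. (2024) for any number of constraints and any tolerance, including zero.

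## A Proof of Theorem 1

### A.1 Centering at a coin toss

Describe a classifier by $h=1-2\kappa\in[-1,1]$, and let $\sigma=2\hat Y-1$. Given $X$, the signs $2\check Y-1$ and $2Y-1$ are independent, with means $\sigma h$ and $\sigma\eta$. The expectation of their product is $2Acc(\check Y)-1$. Likewise, for each group $G$, conditional independence gives $2\Pr(\check Y=1\mid G)-1=\mathbb E[\sigma h\,p(G|X)]/\Pr(G)$. Hence

$$
2Acc(\check Y)-1=\mathbb E[h\eta],\qquad 2C_k(\check Y)=\mathbb E[hf_k]. \tag{4}
$$

Call $h$ *fair* if $|\mathbb E[hf_k]|\le2\delta$ for all $k$. Problem (1) is to maximize $\mathbb E[h\eta]$ over fair $h$.

### A.2 The sign of the residual is fair and optimal

The function $L$ is Lipschitz and $L(u)\ge2\delta\|u\|_1$, so it has a minimizer. Fix any minimizer $z$, and write $r_u=\eta-u^\top f$ for the residual at $u$. By (2), $r_z\ne0$ almost surely, and the rule (3) corresponds to $h^*=\operatorname{sign}(r_z)$.

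**Step 1 (upper bound).** Every fair $h$ satisfies

$$
\mathbb E[h\eta]=\mathbb E[hr_z]+z^\top\mathbb E[hf]\le\mathbb E|r_z|+2\delta\|z\|_1=L(z). \tag{5}
$$

**Step 2 (attaining it).** Fix $u\in\mathbb R^K$ and $n\ge1$. By minimality of $z$ and the triangle inequality,

$$
(n+1)L(z)\le(n+1)\,L\Big(\frac{nz+u}{n+1}\Big)\le\mathbb E|nr_z+r_u|+2\delta n\|z\|_1+2\delta\|u\|_1 .
$$

Subtracting $nL(z)$ gives

$$
L(z)\le\mathbb E\big[\,|nr_z+r_u|-|nr_z|\,\big]+2\delta\|u\|_1 .
$$

The integrand is at most $|r_u|$ in absolute value, and it equals $h^*r_u$ as soon as $n|r_z|>|r_u|$. Since $r_z\neq0$ almost surely, dominated convergence as $n\to\infty$ yields

$$
L(z)\le\mathbb E[h^*\eta]-u^\top\mathbb E[h^*f]+2\delta\|u\|_1\qquad\text{for all }u\in\mathbb R^K. \tag{6}
$$

Take $u=\pm te_k$ in (6), where $e_k$ is the $k$-th coordinate vector. Dividing by $t$ and letting $t\to\infty$ gives $|\mathbb E[h^*f_k]|\le2\delta$, so $h^*$ is fair. Taking $u=0$ gives $\mathbb E[h^*\eta]\ge L(z)$, so $h^*$ is optimal by (5). By (4), its accuracy is $(1+L(z))/2$. $\blacksquare$

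## B The continuity condition

This section is not used in the proof. It shows that "joint continuous distribution" must be understood as excluding mass on hyperplanes, as a density does. A continuous distribution function is not enough.

Let $Y$ be a fair coin, let $U$ be independent of $Y$ and uniform on $[-1,1]$, and let $X=(Y,U)$. Take binary attributes with

$$
\Pr(A_1=Y\mid X)=\frac{3+U}{4},\qquad \Pr(A_2=Y\mid X)=\frac{3-U}{4},
$$

and set $a_k=1$, $b_k=0$. Then $\eta=1$ and $s=f=(1+U,\,1-U)$. Both marginals of $s$ are uniform, so its joint distribution function is continuous.

For $\delta=1/4$, identity (4) turns (1) into maximizing $\mathbb E h$ subject to $|\mathbb Eh|+|\mathbb E[hU]|\le1/2$. The constant $h=1/2$ is feasible, so the optimal rules are exactly those with $\mathbb E\kappa=1/4$ and $\mathbb E[\kappa U]=0$. Up to a null set, a rule of the form (3) with $\mathbb E\kappa=1/4$ is the indicator of $\{U>1/2\}$ or of $\{U<-1/2\}$. It has $\mathbb E[\kappa U]=\pm3/16$, so no rule of the form (3) is optimal.
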